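# Repeated Hypergraph Clustering for Diverse Groups: Rotas for Two Tasks, Universal Computation for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

When teams are formed repeatedly, today's assignment becomes tomorrow's experience. Amburg, Veldt and Benson model this by applying their diversity-regularized hypergraph clustering objective to the teams of the last $w$ rounds, and their simulations show people rotating between tasks. We ask whether the rotation must settle into a schedule.

With two tasks it does: after polynomially many rounds, the assignments repeat with period dividing $w+1$. With $k\ge3$ tasks and any positive regularization strength, the longest period is $2^{2^{\Theta(w)}}$ whenever $k$ does not divide $w+1$. Deciding whether a given team will ever be formed is PSPACE-complete, even with a window logarithmic in the number of people. These lower bounds hold on instances where, in every round, the linear programming relaxation has a unique optimum and that optimum is integral. Under strong regularization the divisibility condition is exact: if $k$ divides $w+1$, the period again divides $w+1$.

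## 1 Introduction

Organizations rarely form teams only once. People are assigned to tasks, gain experience, and are reassigned in light of that experience. A rule for forming teams therefore defines a dynamical system. Anyone who adopts the rule would like to know whether it leads to a regular rota, and whether future teams can be forecast.

Amburg, Veldt and Benson [1] give such a rule. Past teams are hyperedges colored by task, and each person must receive one of $k$ colors. The objective charges $1$ for each past team that is not kept together on its task. It also charges $\beta$ for each unit of experience that a person has in their assigned task. In their dynamic experiments, the output clusters become new hyperedges and only the last $w$ rounds are remembered. They find static teams for small $\beta$ and frequent exchanges for large $\beta$. In the latter regime, everyone takes a task in which they have least experience, which they call a *minority vote*.

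Here, we study the sequence of teams that this process produces. Our results for fixed $k$ are as follows.

| Setting | Eventual period |
|---|---|
| $k=2$, any $w$, any $\beta$ | divides $w+1$ |
| $k$ divides $w+1$, and $\beta>w$ | divides $w+1$ |
| $k\ge3$ does not divide $w+1$, any $\beta>0$ | $2^{2^{\Theta(w)}}$ in the worst case |

In the first two settings, the future can be predicted by simulating polynomially many rounds. In the third, the process can run a computer with $2^{\Omega(w)}$ bits of memory. This is not a consequence of the NP-hardness of a single round, because every round of our instances is solved exactly by linear programming. Every output is in fact a minority vote, so the complexity arises in the regime that looks simplest.

### 1.1 Related work

The unregularized objective was introduced for hypergraphs in [2]. Later work gives optimal LP rounding [11], faster combinatorial algorithms [7], and variants with overlaps or outliers [5, 10]. These papers cluster one given hypergraph. To our knowledge, the only earlier analysis of the iterated process is the discussion of extreme values of $\beta$ in [1, Section 4.2], which gives no bounds on periods or prediction.

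The closest techniques come from automata theory. Cosnard, Moumida, Goles and de St. Pierre [4] use an energy function to show that a threshold automaton with symmetric memory of length $w$ has period dividing $w+1$. Our two-task proof applies this idea, which is also related to fictitious play in games with identical interests [8]. Without symmetry, threshold automata with memory can have superpolynomial periods [9].

Goles, Montealegre, Salo and Törmä [6] prove PSPACE-completeness for majority networks by simulating iterated monotone circuits, and we use the same standard circuit encodings. Our addressing scheme uses the mod-3 character sums behind Barrington's width-3 permutation branching programs [3]. The new difficulties are that our process has no fixed wiring, since every hyperedge expires, and that only $kw$ hyperedges are available to manage exponentially many bits.

## 2 Forming Clusters Repeatedly from Past Experience

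We first define the process and analyze two cases in which it settles. We then state the main theorem.

**Notation.** Let $V$ be a set of $n$ nodes. A *clustering* is a map $C:V\to\{1,\dots,k\}$, and $C^{-1}(c)$ is its *$c$-class*. A *run* starts from an arbitrary history $C_1,\dots,C_w$. In round $t>w$, each nonempty $c$-class of each of $C_{t-w},\dots,C_{t-1}$ is a hyperedge $e$ of color $\ell(e)=c$, counted with multiplicity. Let $d_v^c$ be the number of these edges of color $c$ that contain $v$. The objective of [1] is

$$\min_y\ \sum_e\Big(1-\min_{v\in e}y_v^{\ell(e)}\Big)+\beta\sum_v\sum_c d_v^c\,y_v^c, \tag{1}$$

where $y_v^c$ indicates that $v$ receives color $c$. We let $C_t$ be the lexicographically first optimal clustering.

Allowing each $y_v$ to be a probability vector gives the LP relaxation that Algorithm 1 of [1] rounds. A run is *strict* if, in every round, this relaxation has a unique optimum and that optimum is integral. On a strict run, exact optimization and Algorithm 1 agree under every tie-breaking rule.

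A run *enters a rota* if $C_t=C_{t-w-1}$ for all large $t$. The *team prediction problem* takes a history, a set $T\subseteq V$ and a color $c$, and asks whether $C_t^{-1}(c)=T$ for some $t>w$. Throughout, $k$ is fixed. In complexity statements, $\beta$ is a fixed rational.

### 2.1 Two cases that settle into a rota

**Theorem 1.** *For $k=2$ and any $\beta\ge0$, every run enters a rota within $O(n^2w^6)$ rounds. Team prediction is solvable in polynomial time.*

**Proof.** Identify $C_t$ with its 1-class $S_t$. Objective (1) equals $F_t(S)=\sum_{s=t-w}^{t-1}K(S,S_s)$, where

$$K(S,S')=[S'\not\subseteq S]+[S\not\subseteq S']+\beta\,(n-|S\triangle S'|).$$

The function $K$ is symmetric, and it is submodular in $S$. Hence the minimizers of $F_t$ are closed under union. The set $S_t$ is the largest of them and can be found in polynomial time.

Put $\Phi_t=\sum_{t-w\le i<j\le t}K(S_i,S_j)$ and $\Psi_t=\sum_{i=t-w}^t|S_i|$. By symmetry, for $t\ge w+2$,

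$$\Phi_t-\Phi_{t-1}=F_t(S_t)-F_t(S_{t-w-1})\le0 .$$

If equality holds, then $S_{t-w-1}$ is a minimizer, so $S_{t-w-1}\subseteq S_t$. Thus the pair $(\Phi_t,-\Psi_t)$ never increases lexicographically, and it decreases whenever $S_t\ne S_{t-w-1}$.

We have $\Phi_t=A+\beta B$ for nonnegative integers $A=O(w^2)$ and $B=O(nw^2)$, while $\Psi_t=O(nw)$. So there are $O(n^2w^5)$ decreases. After $w$ consecutive rounds without one, the window equals the window $w+1$ rounds earlier, and the run repeats forever. Simulation then decides team prediction. ∎

The symmetry of $K$ says that one team loses a member exactly when the other gains one. It fails for three teams. A suitable window length can still enforce a rota.

**Theorem 2.** *If $k$ divides $w+1$ and $\beta>w$, every run enters a rota within $O(w^3)$ rounds, under any tie-breaking rule.*

**Proof.** Each node lies in $w$ edges. Moving weight $\varepsilon$ from a non-minority color to a minority color saves at least $\beta\varepsilon$ and costs at most $w\varepsilon$. So only minority colors are used, as in [1, Theorems 4 and 5].

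Fix a node, and let $N^c$ count its occurrences of color $c$ in the last $w+1$ rounds. A round removes the oldest occurrence and adds a least frequent color of those that remain. This never increases $\sum_c(N^c)^2$. If the sum stays the same, then either no count changes, or a unit moves from a count $\min N+1$ to a count $\min N$. Removing a color with count at least $\min N+2$ strictly decreases the sum.

The mean count is an integer. So unless all counts are equal, some count is at least $\min N+2$, and a decrease occurs within $w+1$ rounds. There are at most $(w+1)^2$ decreases. Once the counts are equal, the removed color is always the unique minority color. ∎

### 2.2 Long periods with three or more tasks

**Observation 3.** *Every run repeats a window within $k^{wk^w}$ rounds.*

**Proof.** Nodes with the same history lie in the same edges. If two of them receive different colors, none of these edges is satisfied, so optimality makes both colors minority colors. Giving both nodes the smaller color is then also optimal and is lexicographically earlier. Hence such nodes stay together forever. There are at most $k^w$ initial histories of a node, and so at most $k^{wk^w}$ windows. ∎

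Our main result shows that this bound has the right form.

**Theorem 4.** *Fix $k\ge3$ and $\beta>0$.*

1. *For every sufficiently large $w$ with $k\nmid w+1$, some strict run has eventual period $2^{2^{\Omega(w)}}$. The threshold on $w$ and the implied constant depend only on $k$.*
2. *Team prediction is PSPACE-complete. Hardness holds for strict runs with $w=O(\log n)$.*
3. *Deciding whether a run enters a rota is PSPACE-complete. Hardness holds for strict runs.*

If $w=o(\log n)$, Observation 3 and its proof solve team prediction in time $2^{n^{o(1)}}$. So the logarithmic window in part 2 is optimal unless PSPACE has subexponential-time algorithms.

## 3 Building Histories that Yield Prescribed Moves

This section replaces the process with a model that is easier to program. Fix $k\ge3$ and $w$ with $k\nmid w+1$, and write $w+1+m=kq$ with $1\le m\le k-1$.

### 3.1 Boards

A *board* consists of:

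- a node set and a cyclic list of clusterings of it, called *rows*;
- a *reserve* $H(v)$ of $m$ distinct colors for each node $v$;
- *fixed edges*, each with a color and an integer weight of at least $2$.

The *size* of a board is its number of rows plus the total weight of its fixed edges.

Rows move in turn, and one pass through the rows is a *sweep*. When row $X$ moves, the *list* of $v$ is $\{X(v)\}$ if $X(v)\in H(v)$, and $H(v)\cup\{X(v)\}$ otherwise. For probability vectors $y_v$ supported on the lists, the *score* is

$$\sum_e \operatorname{weight}(e)\,\min_{v\in e}y_v^{\ell(e)}.$$

The sum runs over the fixed edges and the classes of all other rows. Classes have weight $1$, and an empty minimum is $1$.

The move is *strict* if the score has a unique maximizer and that maximizer is integral. The maximizer then replaces $X$. When a node changes color, its old color replaces the new one in its reserve. A board is strict if all its moves are strict.

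An edge is *blocked* in a move if its color is missing from the list of one of its nodes. Blocked edges contribute zero.

**Lemma 5.** *Take a strict board with $w+1$ rows and no fixed edges, and replace each node by $R=\lfloor w/\beta\rfloor+1$ copies. The run whose history is rows $2,\dots,w+1$ is strict, and its outputs are the successive moves of the board, provided that initially each color occurs exactly $q$ times at each node among the rows and the reserve.*

We call a board with this last property *balanced*.

**Proof.** Moves preserve balance. When $X$ moves, the window consists of the other rows, so

$$d_v^c=q-[X(v)=c]-[c\in H(v)].$$

The minority colors of $v$ are therefore exactly its list.

Take an LP optimum and average it over the copies of each node. This preserves the second term of (1) and cannot increase the first. So the average is optimal for the instance without copies, with parameter $\beta R>w$. As in Theorem 2, it uses only minority colors. The second term is constant on such solutions, so the average is the unique maximizer of the score. Since the average is integral, every copy agrees with it. ∎

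Next we show that fixed edges can be supplied by rows that renew themselves forever.

**Lemma 6.** *There is a constant $\gamma=\gamma(k)$ such that every strict board of size $s\le w/\gamma$ extends to a strict balanced board with $w+1$ rows, no fixed edges, and $O(w^2)$ new nodes. The original rows make the same moves, and no new entry ever changes.*

**Proof.** For each color, first add three empty fixed edges of weight $2$, called *anchors*. The new rows will be repeated copies of *patterns* of two kinds.

- Each fixed edge $e$ gets an *edge pattern* $P_e$, repeated $\operatorname{weight}(e)$ times. Among the original nodes, it gives color $\ell(e)$ to exactly the nodes of $e$.
- The remaining rows are *filler patterns*. Either $k+1$ or $k+2$ of these are repeated three times, according to parity. The others are repeated twice.

All original rows will agree on the new nodes, and we denote them collectively by $*$.

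*Guards.* Consider each triple $(P,P',c)$ in which $P\ne P'$ are patterns or $*$, and $c$ is a color. Unless the triple has the form $(*,P_e,\ell(e))$, add a *guard* node $v$ with $P'(v)=c$ and $c\notin H(v)$, colored as follows.

- If $P=*$, choose $*(v)\ne c$.
- Otherwise, set $*(v)=c$ and choose $P(v)\neq c$. If $P=P_e$, also require $P(v)\ne\ell(e)$. This is possible because $k\ge3$.
- All edge patterns other than $P$ and $P'$ give $v$ the color $*(v)$.

This guard blocks the $c$-class of $P'$ whenever a row of $P$ moves. Every guard $v$ also has two further properties:

(a) if $P_e(v)=\ell(e)$, then $*(v)=\ell(e)$;

(b) some anchor $e$ has $P_e(v)=\ell(e)=*(v)$.

*Balance.* At each node, at most two filler patterns have been colored so far. Set aside $k-1$ uncolored threefold patterns, and color any other uncolored threefold patterns arbitrarily. For each $c<k$, give one set-aside pattern color $c$ or color $k$, so that the number of occurrences of $c$ has the parity of $q$.

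Each color has now been used $s+O(k)\le q$ times, if $\gamma$ is large enough. The total shortfall from $q$ is twice the number of uncolored twofold patterns. So the shortfall of color $k$ is even too, and the twofold patterns can fill all shortfalls exactly.

*Moves.* When a copy of a pattern moves, the only unblocked edges are the classes of its other copies. The pattern itself is then the unique maximizer.

When an original row moves, the only edges that can be unblocked are the classes of original rows and the $\ell(e)$-class of each $P_e$. By (a), resetting all guards to their colors in $*$ lowers no term of the score. By (b), it raises an anchor term if any guard deviated. So the guards keep their colors, and the score is the original score plus a constant. ∎

### 3.2 Boards with one-way links

The third color lets one row influence another without being influenced in return. We capture this in a two-color model, and write $\bar c=3-c$ for $c\in\{1,2\}$.

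In a *linked board*, each row $X$ colors only a subset $\operatorname{dom}X$ of the nodes, using colors $1$ and $2$. Each node has one *spare color* $h(v)\in\{1,2\}$. Its list is $\{X(v),h(v)\}$, and a change of color is an exchange with the spare. Fixed edges have color $1$ or $2$.

A *$c$-link* goes from a row, or from a fixed edge of color $c$, to a row. Row $X$ *sees* a fixed edge of color $c$, or the $c$-class of another row, if a path of $c$-links leads from that edge or row to $X$. Only edges that $X$ sees and that lie inside $\operatorname{dom}X$ count in its score. We require two rows to have equal domains if one sees both classes of the other.

Let $W_X$ be the total weight seen by $X$. The size of a linked board is its number of rows, plus its total fixed weight, plus $\sum_XW_X$.

**Lemma 7.** *A strict linked board of size $s$ extends to a strict board of size $O(s)$, with $O(s)$ new nodes, that makes the same moves. No new entry ever changes.*

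**Proof.** Give each row color $3$ outside its domain. Fix a set $D\subseteq\{3,\dots,k\}$ of $m-1$ colors, and put $H(v)=\{h(v)\}\cup D$.

Add a *tag* node $z_{A,c}$ for each row $A$ and each $c\in\{1,2\}$, and for each fixed edge $A$ of color $c$. The tag joins the $c$-class of $A$, or joins $A$ itself if $A$ is a fixed edge. It has color $c$ in every row reachable from $A$ by $c$-links, and color $3$ in all other rows. Its reserve is $\{\bar c\}$ if $m=1$, and contains $c$ and $3$ if $m\ge2$. In either case, no row can change this tag from $c$ to $3$ or from $3$ to $c$.

Add each singleton $\{z_{A,c}\}$ as a fixed edge of color $c$ and weight $2$. For each row $X$, add $X^{-1}(3)$ as a fixed edge of color $3$ and weight $W_X+2$.

Consider a move of $X$. Each edge of the linked board that $X$ does not see is blocked by its tag. In each edge that $X$ sees, every tag has the edge's color in $X$.

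Now consider the 3-class of another row $X'$, and the fixed edge equal to it. If $X'$ does not see the $c$-class of $X$ for some $c\in\{1,2\}$, both edges are blocked by $z_{X,c}$. Otherwise, both are contained in $X^{-1}(3)$.

Let $y$ be a maximizer, and let $\varepsilon$ be the largest value of $1-y_v^3$ on $X^{-1}(3)$. Resetting those nodes to color $3$ gains at least $(W_X+2)\varepsilon$ and loses at most $W_X\varepsilon$. Hence $\varepsilon=0$. A tag of color $c$ in $X$ lies only in unblocked edges of color $c$, including its singleton, so it also keeps its color.

What remains is the linked score plus a constant. A node of $\operatorname{dom}X$ that can use a color of $D$ has both $1$ and $2$ in its list. Any weight on $D$ could be moved to either color without loss, giving two different maximizers of the linked score. So there is no such weight. ∎

## 4 Computing with a Logarithmic Window

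We now build a strict linked board of size $O(b)$ that contains a controller with $O(b)$ gates and a memory with $2^b$ cells.

A node is *pinned* in a move if it lies in a counted singleton of its current color and in no counted edge of the other color. Every maximizer keeps the color of a pinned node.

### 4.1 Gates and controllers

A *network* is a bounded-degree digraph of *gates* with no directed 2-cycles. Gate $j$ has a color $c_j\in\{1,2\}$ and an integer threshold $\theta_j\ge0$. Every arc joins gates of different colors. Gates are updated in a cyclic order, and gate $j$ turns on exactly when more than $\theta_j$ of its in-neighbors are on.

**Lemma 8.** *Suppose that this count never equals $\theta_j$ at an update. Then the network is simulated by a strict linked board of linear size.*

**Proof.** Gate $j$ gets a node $u_j$ and a row. The domain of this row consists of $u_j$ and the nodes $u_l$ for which $l$ is an out-neighbor of $j$ or shares an in-neighbor with $j$. The row gives each such $u_l$ the color $c_l$. It gives $u_j$ the color $c_j$ if $j$ is on, and $\bar c_j$ if $j$ is off. The spare color of $u_j$ is the opposite of this entry.

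Add the following edges and links:

- a *pin* $\{u_j\}$ of color $c_j$ and weight $2$, linked to every row whose domain contains $u_j$;
- a *bias* $\{u_j\}$ of color $\bar c_j$ and weight $2+\theta_j$, linked to row $j$;
- for each arc $l\to j$, a $c_j$-link from row $l$ to row $j$.

Link colors alternate along paths of gates. So row $j$ sees only pins, its own bias, and the biases and $c_j$-classes of its in-neighbors. Their total weight is bounded.

If $l$ is an in-neighbor of $j$, then $u_l$ is outside the domain of row $j$, because there are no 2-cycles and $c_l\neq c_j$. The only edges containing $u_l$ in color $\bar c_l$ are the bias of $l$ and a class of row $l$. It follows that every node in the domain of row $j$, other than $u_j$, is pinned.

The $c_j$-class of an in-neighbor $l$ consists of the nodes of the out-neighbors of $l$, together with $u_l$ if $l$ is off. Writing $y=y_{u_j}^{c_j}$, this class contributes $y$ if $l$ is on and nothing otherwise. With $N$ in-neighbors on, the score is

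$$(2+N)\,y+(2+\theta_j)(1-y)+\text{constant}.$$

Its unique maximizer performs the update. ∎

A *controller* is a Boolean circuit with stored bits, evaluated once per sweep. It becomes a network of proportional size in four standard steps.

1. Carry each signal together with its negation. Then only AND, OR and copy gates are needed, with fan-in and fan-out at most two.
2. Order the gates topologically. Represent each stored signal by a copy gate at the end of the order that feeds a copy gate at the start.
3. Subdivide each wire by a copy gate, updated just before the wire's head. The digraph is now bipartite and has no 2-cycles.
4. Duplicate each gate, letting both copies read both copies of each input. Use threshold $3$ for AND, and threshold $1$ otherwise. All counts are even, so none equals its threshold.

Extra copy gates make any output available in either color.

### 4.2 Scripts for rearranging sets

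Each memory node will have a state in $\mathbb Z_3$, recorded by its colors in a constant number of rows. To keep moves strict, every node that has a choice must be held by a satisfied edge. We first solve this problem on the six *roles* $\mathcal R=\mathbb Z_3\times\{0,1\}$. Put $\Lambda=\mathbb Z_3\times\{1\}$ and $r=147$.

An *arrangement* is a list of subsets $X_1,\dots,X_r$ of $\mathcal R$, together with a spare subset $S$. Positions move in cyclic order. A move at position $i$ writes a set $Z$ with $X_i\cap S\subseteq Z\subseteq X_i\cup S$. It changes $S$ so that the sum of the two indicator functions is preserved.

The *available* sets in this move are $\emptyset,\mathcal R,\Lambda,\Lambda^c$ and the $X_j$ with $j\ne i$. The move is *certified* if each element of $X_i\triangle S$ lies either inside an available subset of $Z$ or outside an available superset of $Z$. In particular, a move that writes an available set is certified.

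The *kit* of $A$ is the multiset $\{A,A,A^c,A^c\}$, and the kit of $\emptyset$ is *blank*. The *standard arrangement* consists of the kits of the three sets $\{s\}\times\{0,1\}$ and 34 blank kits, in a fixed order with $S=\mathcal R$.

**Lemma 9.** *For every $\pi:\mathcal R\to\mathbb Z_3$, some finite sequence of sweeps of certified moves transforms the standard arrangement by replacing each set $F\times\{0,1\}$ with $\pi^{-1}(F)$. We may require that every position writes both $\emptyset$ and $\mathcal R$ at some time.*

We call such a sequence a *script* for $\pi$.

**Proof.** Suppose every set occurs an even number of times. Then keeping $X_i$ and exchanging it with $S$ are both certified: either $X_i=S$, or the written set has a copy at another position. With one exchange per sweep, we can permute the arrangement arbitrarily. This also gives the last claim.

Suppose that $1_A+1_B=1_Z+1_{Z'}$. Two copies of $\{A,B\}$ can be converted into two copies of $\{Z,Z'\}$ in one sweep, using two copies of $\mathcal R$ that are returned afterwards. Begin with spare $A$ and move as follows.

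| Position | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Old set | $B$ | $\mathcal R$ | $A$ | $B$ | $\mathcal R$ |
| Written set | $Z$ | $Z'$ | $\mathcal R$ | $Z$ | $Z'$ |
| New spare | $Z'$ | $\mathcal R$ | $A$ | $Z'$ | $\mathcal R$ |

All multiplicities are then even again, and the remaining positions keep their sets. The five moves are certified in each of two situations:

(i) each of $Z$ and $Z'$ occurs at a later position or is one of $\emptyset,\mathcal R,\Lambda,\Lambda^c$;

(ii) $Z=A\cup B$ and $Z'=A\cap B$, and further copies of $A$ and $B$ occur at later positions.

In (ii), moves 1 and 4 are certified by $A,B\subseteq Z$, and moves 2 and 5 by $A,B\supseteq Z'$.

By (i), any kit can be overwritten with a copy of another kit, with the kit of $\Lambda$, or with a blank kit. Applying (ii) to $A,B$ and then to $A^c,B^c$ turns duplicate kits of $A$ and $B$ into kits of $A\cup B$ and $A\cap B$.

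Use one blank kit to supply $\mathcal R$ and two as workspace. The sets $\{s\}\times\{0,1\}$ and $\Lambda$ generate all subsets of $\mathcal R$. So we can fill the other 31 blank kits with the 31 nontrivial complementary pairs. Now overwrite the three original kits with the kits of the sets $\pi^{-1}(s)$, blank the others, and permute. ∎

Fix scripts for the two maps

$$\pi_{\rm inc}(s,\lambda)=s+1,\qquad \pi_{\rm neg}(s,\lambda)=(-1)^\lambda s.$$

Pad them with idle sweeps to a common constant length.

Gates will steer the memory through these scripts. A gate's output persists for a whole sweep, so we need to produce the right signal at each move as a moving sum. Put $\kappa=2r+11$.

**Observation 10.** *Fix either script, let $Z_i$ be the set written in its $i$th move, and fix a role $\rho$. There are integers $a_i$, equal to zero for $i\le0$ and for the last $r-1$ moves, such that $p_i=a_i+\dots+a_{i-r+1}$ is at least $\kappa$ if $\rho\in Z_i$ and at most $-\kappa$ otherwise.*

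**Proof.** Each position requires both signs at some time. So we can choose integers $p_i$ that satisfy the inequalities and sum to zero over the moves of each position. Put $P_i=p_i+p_{i-r}+p_{i-2r}+\cdots$, omitting nonpositive indices, and put $a_i=P_i-P_{i-1}$. The moving sum is $P_i-P_{i-r}=p_i$, and $P_i$ vanishes throughout the last sweep. ∎

### 4.3 A memory with exponentially many cells

**Nodes.** A *memory unit* has *cells* $v\in\{0,1\}^b$. Let $L_0,\dots,L_{2b}$ be the empty set and the $2b$ sets of the form $\{v:v_i=0\}$ or $\{v:v_i=1\}$.

For each $j$, add a group of twelve *markers* $(j,s,\alpha,\alpha')$, with $s\in\mathbb Z_3$ and $\alpha,\alpha'\in\{0,1\}$. Such a marker is added to $L_j$ if $\alpha=1$, and to every $L_i$ with $i\ne j$ if $\alpha'=1$. Let $\Omega$ be the set of cells and markers.

Each $v\in\Omega$ has a state $\sigma(v)\in\mathbb Z_3$, and the marker $(j,s,\alpha,\alpha')$ starts in state $s$. An *instruction* selects a set $L$ among the $L_j$ and a map $\pi\in\{\pi_{\rm inc},\pi_{\rm neg}\}$. It gives $v$ the role $(\sigma(v),[v\in L])$, and its intended effect is to replace $\sigma(v)$ by the image of this role under $\pi$.

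Three markers that differ only in $s$ always undergo the same permutation of $\mathbb Z_3$, so their states stay distinct. This gives the following property.

(M) *For every $v\in\Omega$ and every $j$, group $j$ contains a marker with the same role as $v$ and the same membership in $L_j$.*

**Rows.** There are $r$ *memory rows*, whose common domain contains $\Omega$. They are linked to each other in both colors. They represent an arrangement: row $i$ gives $v$ color $1$ exactly when the role of $v$ lies in $X_i$, and the spare colors represent $S$ in the same way. Between instructions, they represent the standard arrangement, whose representation depends only on $\sigma$.

The sets $\Omega$, $L_j$ and $\Omega\setminus L_j$ are fixed edges in both colors. Each has weight $2$ and is linked to all memory rows.

**Drivers.** For each marker $t$, color $c\in\{1,2\}$ and memory row, place a constant number of gates called *drivers* immediately before that row. This number exceeds every $|a_i|$ in Observation 10. Each driver has gate color $\bar c$, copies a private pair of controller gates, and has no out-neighbors in the network.

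Add $t$ to the driver's domain with color $c$, and add $c$-links from the driver to all memory rows. Link one fixed edge $\{t\}$, of color $c$ and weight $2$, to all drivers for $(t,c)$. This pins $t$ in their moves, so the analysis of Lemma 8 still applies to them.

The $c$-class of a driver $l$ is $\{t\}$ when it is on and $\{t,u_l\}$ when it is off. Since $u_l$ is outside the domain of the memory rows, this class counts for them exactly when the driver is on.

Before move $i$ of a script, take the integer $a_i$ for the role of $t$. Among the drivers for $t$ that precede the moving row, the controller turns on $|a_i|$ and leaves the rest off. It uses drivers for color $1$ if $a_i>0$, and for color $2$ if $a_i<0$.

Each setting lasts for $r$ memory moves. Hence the counted singletons at $t$ favor color $1$ over color $2$ by exactly $p_i$. The zeros at the end of each script let the next script start immediately. Initially, all drivers are off.

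**Probes.** After the memory rows, place two gates $g,g'$ of color $1$, called *probes*. They have threshold $2r+69$ and share $2r$ in-neighbors that carry an *enable* signal. The controller reads the probes as one duplicated gate. It enables them only in the last sweep of a script.

Add $u_g$ and $u_{g'}$ to the domain of every memory row, with color $1$, and link their pins to those rows. Add all markers to the domains of both probes, with color $1$. Finally, add 1-links from the memory rows to the probes.

**Lemma 11.** *All moves of the unit are strict, and each instruction has its intended effect. The probes turn on exactly when they are enabled and some state of $\mathbb Z_3$ occurs in no cell.*

**Proof.** Consider a move of a memory row. The nodes $u_g$ and $u_{g'}$ are pinned. Call the coloring prescribed by the script the *target*. It respects the lists. For any fractional solution, let $\delta_v$ be the weight that $v$ places on its non-target color.

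Compare this solution with the target. The singletons at a marker $t$ lose at least $\kappa\delta_t$ in total. Among the remaining edges, those satisfied by the target cannot gain. An edge that the target violates at a marker $t$ gains at most its weight times $\delta_t$, and we charge it to $t$.

By (M), every violated edge is violated at some marker. Moreover, a violated edge $L_j$ or $\Omega\setminus L_j$ can be charged to group $j$. A marker is therefore charged weight at most $2(r-1)$ from other memory rows, $4$ from $\Omega$, and $8$ from the edges of its own group. This total is less than $\kappa$. So every maximizer has $\delta_t=0$ at all markers, and all violated edges contribute zero.

The move is certified, so each cell with two colors in its list lies in an edge satisfied by the target. Any deviation at such a cell loses score. Thus the target is the unique maximizer. By Lemma 9, the script ends in the standard arrangement for the new states.

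Now consider a move of probe $g$. It sees the fixed color-1 singleton of each marker, through a driver and a memory row. It sees no color-2 edge containing a marker. So the markers are pinned, and the gate nodes other than $u_g$ are pinned as before.

The only new edges containing $u_g$ are the 1-classes of the memory rows. Such a class acts as an extra in-neighbor, which is on exactly when the class contains no cell. If the probes are not enabled, the count is at most $r$, below the threshold.

If they are enabled, the arrangement is standard. When all three states occur among the cells, exactly the 68 rows representing $\emptyset$ contain no cell. Otherwise, at least 70 rows contain no cell. The count is therefore $2r+68$ in the first case and at least $2r+70$ in the second. ∎

**Size.** The controller stores the state of each marker and encodes the selected set by one indicator bit per $L_j$. Each driver setting is then a function of a constant number of bits, so steering takes $O(b)$ gates. Memory rows and probes are constant in number and each sees weight $O(b)$. Every other row sees weight $O(1)$. The unit therefore has size $O(b)$. Only memory rows see both classes of another row, so the condition on domains holds.

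### 4.4 Proof of Theorem 4

**Writing.** Let $b$ be even and fix an address $a\in\{0,1\}^b$. For each $I\subseteq\{1,\dots,b\}$, perform three steps:

1. For each $i\in I$, negate the states of the cells with $v_i\ne a_i$.
2. Add $1$ to all states.
3. Repeat step 1.

Modulo $3$, the total change in the state of cell $v$ is

$$\sum_I(-1)^{|\{i\in I\,:\,v_i\ne a_i\}|}=2^b\,[v=a]\equiv[v=a].$$

Thus we can add $1$ to a single cell, and hence also subtract $1$. The controller only needs registers for $a$, $I$ and $i$, which take $O(b)$ gates.

**Reading.** Store a binary tape in $2^b-2$ cells, and keep the other two cells in states $0$ and $1$. To read a tape cell, add $1$ to it, enable the probes, and subtract $1$. The probes turn on exactly when the bit was $0$.

The controller also needs the negation of this signal. So we use a second unit that stores the complementary tape, and read both units at once. An idle unit applies $\pi_{\rm neg}$ to $L_0$, which changes no cell. The second unit's probes signal that a read was requested and found a $1$. The negation of that signal is that the first unit's probes are on or no read was requested.

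We can now simulate any fixed Turing machine with $2^b-2$ binary tape cells, keeping its head position in the register $a$. The result is a strict linked board of size $O(b)$. By Lemmas 7, 6 and 5, it yields a strict run for every $w\ge\gamma' b$ with $k\nmid w+1$, where $\gamma'$ depends only on $k$ and the machine. The number of nodes satisfies

$$2^b\le n=O\big((2^b+w^2)(1+w/\beta)\big).$$

**Part 1.** Use a machine that increments a binary counter on its tape forever, wrapping around on overflow. Take the largest even $b$ with $\gamma'b\le w$. After each increment, a memory row displays the counter in its 1-class. So at least $2^{2^b-2}$ different clusterings occur infinitely often, and the period is $2^{2^{\Omega(w)}}$.

**Part 2.** Both prediction problems lie in PSPACE, since we can simulate more than $k^{nw}$ rounds with a counter and solve each round by enumeration.

For hardness, fix a polynomial-space machine for a PSPACE-complete language. On an input of length $N$, we can take $b=O(\log N)$ and $w=O(b)$. The construction then takes polynomial time, and $w=O(\log n)$.

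Let $j$ be a controller gate that turns on only upon acceptance. Let $T$ be the $c_j$-class of its row when it is on, including tags, guards and copies. This set is known in advance, because $u_j$ is the only node whose color changes in that row.

No other row ever has $c_j$-class $T$. Row $j$ has no outgoing $c_j$-link, so the tag $z_{j,c_j}$ excludes the other original rows. The guard for $(P,*,c_j)$ excludes each pattern $P$. Hence $T$ is formed for task $c_j$ if and only if the machine accepts.

**Part 3.** Use a polynomial-size controller that stores the whole configuration of the machine, with no memory units. It freezes upon acceptance and toggles a bit forever upon rejection. The run enters a rota exactly when the rows eventually stop changing, which happens exactly when the machine accepts. ∎

## 5 Discussion

Repeated diversity-regularized clustering behaves very differently with two tasks and with three. With two, past and present teams interact symmetrically, and an energy function forces a rota. A third task permits one-way influence, which is enough for general computation. Individual workloads give no sign of this. In our runs, each person's task counts within the window always differ by at most two.

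The results also bear on the choice of window. When $\beta>w$, making $w+1$ a multiple of the number of tasks guarantees a rota. With at least three tasks, every other sufficiently large window admits doubly exponential periods.

Our lower bounds use designed histories and large constants, so they do not describe typical data. It remains open whether random histories usually lead to short periods. We also leave open the case in which $k\ge3$ divides $w+1$ but $\beta\le w$.
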